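# The Price of Exact Inclusion Probabilities in Balanced Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced active inference selects instances at random with prescribed probabilities, which makes its estimator unbiased whatever the labels are. One could instead label the single most balanced sample and give up this guarantee. We determine how much balance the guarantee costs. For isotropic Gaussian features it costs nothing asymptotically, whatever the number of features and whether or not the sampling fraction vanishes. For vanishing sampling fractions, we extend this to independent sub-Gaussian coordinates and compute the common optimum by a variational formula valid for unequal probabilities. In that regime, with Gaussian features, a polynomial-time unbiased design matches the best sequential selection rule. For general feature distributions the guarantee can cost the whole benefit of balancing. Squaring the ratio of pool size to budget is then enough to imitate any representative selection rule, and the exponent two is sharp.

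## 1 Introduction

When labels are expensive, a population mean can be estimated from model predictions on a large pool, corrected by a small labeled sample. Active inference [2] directs the labels to instances on which the model is uncertain. Chen, Zhou, Peng and Wang [1] draw this sample by the cube method [4], which balances auxiliary variables while keeping every inclusion probability at its prescribed value.

These two requirements serve different purposes. Balance reduces the error when the auxiliary variables explain the residuals, and exact probabilities give unbiasedness even when they do not. They also appear to conflict. Well-balanced samples are rare, yet an unbiased design must reach every instance at the right rate. We therefore ask: *how much worse is the most balanced design with exact inclusion probabilities than the most balanced single sample?*

Two cases are easy. With few balancing variables, the cube method already makes the imbalance negligible. When all probabilities equal 1/2, one can toss a coin between the best sample and its complement [8]. Active inference with rich features falls under neither case, since its probabilities are unequal and the features may outnumber the labels.

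Write $n$ for the pool size and $k$ for the budget. We obtain four results.

- For Gaussian features and $\log n=o(k)$, exact probabilities cost nothing asymptotically, in any dimension (Theorem 1).
- For $k/n\to0$, we compute the common optimum under unequal probabilities and independent sub-Gaussian coordinates (Theorem 2).
- For Gaussian features and $k/n\to0$, a polynomial-time exact design matches the best sequential rule, biased or not (Theorem 3).
- For arbitrary features, an exact design can imitate every representative rule that searches $o(\sqrt{nk})$ instances, and this order is sharp (Theorem 4).

**Related work.** *(1) Label inference.* Prediction-powered inference [3] and active inference [2] use uniform or independent sampling. Skalnes and Oberst [9] quantify the gain from fixing the sample size, which is a single balancing constraint.

*(2) Balanced sampling.* The comparison of random and purposive selection goes back to Neyman [5]. The most balanced design with given probabilities solves a linear program over all samples [6]. Hasler, Eustache and Tillé [7] recently approached this program with a heuristic that has no optimality guarantee. To our knowledge, its value in high dimension had not been determined. The guarantees of [10] for the cube method, [11] for the Gram–Schmidt walk and [12] for rerandomization make the imbalance negligible when the dimension is of smaller order than the sample size. Our Algorithm 2 is a weighted variant of the anticlustering heuristic of [13]; the contribution here is its analysis.

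*(3) Random optimization.* Finding the best sample is a negative Hopfield problem [14]. For nonvanishing sampling fractions, we follow Chatterjee's route from disorder chaos to many near-optimal states [15], using quadratic replica coupling [16]. A term that has a favorable sign in those works has none here, and we control it by an entropy comparison. For vanishing fractions, the problem is related to sparse regression codes and their optimal and greedy encoders [17], and to the nonhierarchical random energy model [18]. These works impose no inclusion probabilities. Our planting step borrows from soft covering [19] and from the planted proof of the spread lemma [20].

## 2 Problem setup

The pool contains $n$ instances with features $Z_i\in\mathbb R^p$, which form the rows of a matrix $Z$. The budget is $k$ labels, and $b=k/n$. The uncertainty score $\hat u$ is binned into $L$ values $u_1,\dots,u_L$. Stratum $l$ contains $n_l$ instances and receives $k_l$ labels. The quotas may come, for example, from the proportional or $\tau$-mixed rule of [1]. Put
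$$\pi_l=k_l/n_l,\qquad w_l=b\,u_l/\pi_l,$$
and write $\pi_i,w_i$ for the values in the stratum of instance $i$.

Let $\mathcal S\subset\{0,1\}^n$ be the set of samples that meet the quotas. Every $\xi\in\mathcal S$ satisfies the balancing constraint of [1] exactly. The estimator of the pool mean $\bar Y$ is
$$\tilde\theta=\frac1n\sum_{i=1}^n\Big[\hat f(X_i)+\big(Y_i-\hat f(X_i)\big)\frac{\xi_i}{\pi_i}\Big].$$
We measure imbalance by
$$B(\xi)=\frac1{kp}\Big\|\sum_{i=1}^n(\xi_i-\pi_i)w_iZ_i\Big\|^2 .$$

To interpret $B$, suppose that the residuals in stratum $l$ are $h_l+u_l\,\alpha^\top Z_i+\varepsilon_i$. Let $\alpha$ and the $\varepsilon_i$ be centered and independent of one another and of $(Z,\xi)$. If $\mathbb E\alpha\alpha^\top=I_p/p$ and the noise variance is constant within strata, then $k\,\mathbb E[(\tilde\theta-\bar Y)^2\mid Z,\xi]$ equals $B(\xi)$ plus a constant.

An *exact design* is a conditional law of $\xi\in\mathcal S$ given $Z$ with $\mathbb E[\xi_i\mid Z]=\pi_i$ for every $i$. These are precisely the designs under which $\tilde\theta$ is unbiased for every label vector. We compare
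$$B_{\min}=\min_{\xi\in\mathcal S}B(\xi)\qquad\text{and}\qquad B_{\rm des}=\min_{\text{exact designs}}\mathbb E[B(\xi)\mid Z].$$

**Remark 1.** *Balancing on $\hat u$ alone need not remove the model error, because $\hat u$ carries no sign. Take $\hat f\equiv0$, $\hat u\equiv1$ and $Y=X$ uniform on $\{\pm1\}$. Simple random sampling satisfies the balancing constraint and Assumptions 1–5 of [1]. It gives $n\operatorname{Var}\tilde\theta=1/b$, whereas Theorem 1(a) of [1] gives $1$. We therefore balance on features, and we do not use that theorem.*

## 3 Balanced designs with exact probabilities

We use two constructions, according to whether the sampling fraction vanishes.

**Jittering.** The first construction optimizes the balance of slightly perturbed features. We will show that an arbitrarily small fixed perturbation spreads the selection almost evenly over each stratum. A few swaps then make the probabilities exact. This construction is not claimed to be efficient.

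**Algorithm 1** Jitter, optimize and repair (parameters $s<1$ and $\beta\ge1$)

1. Set $\tilde Z=\sqrt s\,Z+\sqrt{1-s}\,W$, where $W$ is an independent standard Gaussian matrix.
2. Draw $\tilde\xi\in\mathcal S$ with probability proportional to $\exp\{-\beta p(1+\tilde B(\tilde\xi))^{1/2}\}$, where $\tilde B$ is computed from $\tilde Z$.
3. Correct the inclusion probabilities given $Z$ by the swaps of Lemma 2.

**Partitioning.** Let $M=\min_l\lfloor n_l/k_l\rfloor$. Without looking at $Z$, draw a simple random sample of $k_lM$ instances from stratum $l$ and arrange it in $k_l$ rows of length $M$. Stack the rows in order of stratum. This gives a $k\times M$ array $(Z_{jm})$, whose row $j$ has weight $\omega_j\in\{w_1,\dots,w_L\}$.

Split the array in any way into $M$ groups, each containing one entry of every row, and label a uniformly chosen group. The result is always an exact design. One way to form the groups is the following.

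**Algorithm 2** Sequential assignment

1. Put $Z_{1m}$ in group $m$ and set $T_m=\omega_1Z_{1m}$.
2. For $j=2,\dots,k$, find a permutation $\sigma$ minimizing $\sum_m\langle T_m,Z_{j\sigma(m)}\rangle$. Put $Z_{j\sigma(m)}$ in group $m$ and add $\omega_jZ_{j\sigma(m)}$ to $T_m$.
3. Label a uniformly chosen group.

Each step is a linear assignment problem, so the total cost is $O(kM^2(p+M))$.

## 4 Theoretical properties

Limits are taken along sequences of problems satisfying the following conditions.

**Assumption 1.** *The number $L$ and the weights $w_1\ge\dots\ge w_L>0$ are fixed. Moreover $k\to\infty$, $\log n=o(k)$, $k_l/k\to\delta_l>0$, and $n_l/n$ is bounded away from zero.*

**Assumption 2.** *The entries of $Z$ are i.i.d. from a fixed sub-Gaussian law $P_0$ with mean zero and variance one.*

Under these assumptions, stratified random sampling has $\mathbb EB=\sum_l(k_l/k)w_l^2(1-\pi_l)$. An additive error $o(1)$ is therefore negligible on the scale of the asymptotic variance.

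**Theorem 1 (Exact probabilities cost no balance).** *Suppose Assumptions 1–2 hold with $P_0=\mathcal N(0,1)$. For every sequence of dimensions $p$,*
$$\mathbb E[B_{\rm des}-B_{\min}]\to0 .$$

When $n$, $k$ and $p$ are proportional, the proof compares the two quantities without computing either. For small budgets we can also compute them.

Put $a_l=\delta_lw_l^2$. For $\mu\in(0,\infty)^L$, set $y_L=1$ and $y_{l-1}=y_l+a_l/\mu_l$, and define
$$\mathcal P(\mu)=\sum_{l=1}^L\mu_l\Big(\log\frac{y_{l-1}}{y_l}-2R\delta_l\Big),\qquad \Phi(R)=\sup_{\mu_1\ge\dots\ge\mu_L>0}\mathcal P(\mu).$$

**Theorem 2 (The optimum for small budgets).** *Suppose Assumptions 1–2 hold, $b\to0$, and $k\log(n/k)/p\to R\in(0,\infty)$. Then $\mathbb EB_{\rm des}$ and $\mathbb EB_{\min}$ both converge to $\Phi(R)$.*

*Let $I(v)=(v-1-\log v)/2$, let $\rho=\rho(R)\in(0,1)$ solve $I(\rho)=R$, and put $a=\sum_la_l$. Then $\Phi(R)\ge\rho a$, with equality if and only if*
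$$I\Big(1-(1-\rho)\frac{a_1+\dots+a_l}{a}\Big)\le R(\delta_1+\dots+\delta_l)\quad\text{for all }l. \tag{1}$$

The value $\rho a$ is the one suggested by counting samples. Probabilities proportional to $\hat u$ make the weights equal, and then (1) holds by convexity of $I$. If one stratum has a sufficiently small relative weight, (1) fails. Labels spent where the model is nearly certain do little to cancel the imbalance of the other strata.

Next, call a rule *sequential* if it chooses one entry from each row of the array in Section 3 before seeing the later rows. It need not respect any inclusion probabilities. Let $w(t)$ equal $w_1,\dots,w_L$ on consecutive intervals of lengths $\delta_1,\dots,\delta_L$, and let $v\ge0$ solve
$$v'(t)=w(t)^2-2w(t)\sqrt{2R\,v(t)},\qquad v(0)=0. \tag{2}$$

**Theorem 3 (A polynomial-time design).** *In the setting of Theorem 2 with Gaussian features, every sequential rule has $\liminf\mathbb EB\ge v(1)$. The exact design of Algorithm 2 has $\mathbb EB\to v(1)$.*

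Finally, we drop both assumptions and take $L=1$ and $w_1=1$. Consider a permutation-equivariant, possibly randomized rule that chooses $k$ out of $m$ i.i.d. instances. Call it *representative* if $\mathbb P(\text{instance 1 is chosen}\mid Z_1)=k/m$. Such a rule favors no feature value on average over pools, although it may be deterministic on each pool.

**Theorem 4 (The price for arbitrary features).** *Let $k\le m\le n$ and let the $Z_i$ be i.i.d.*

*(a) For any feature law, apply a representative rule to $m$ uniformly chosen instances of the pool. Its output can be turned into a draw from an exact design by replacing, in expectation, at most a fraction $m/(2\sqrt{nk})$ of the chosen instances.*

*(b) Let $k$ be even and $m/\sqrt{nk}\to\infty$. There are isotropic feature laws and a representative rule on $m$ instances with $\mathbb EB\to0$, for which $\mathbb EB_{\rm des}\to1$. A draw from any exact design shares only $o(k)$ instances with the rule's output in expectation.*

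Thus a design with $n/k\gg(m/k)^2$ instances per label can imitate a representative rule with $m/k$ instances per label, and no smaller power suffices. Part (b) also shows that Theorem 1 cannot be deduced from isotropy alone.

## 5 Numerical illustration

For unit weights, $\Phi(R)=\rho(R)$, and separating variables in (2) gives $v(1)=(1-\rho(2R))^2/(8R)$. Table 1 evaluates these limits. It does not report simulations.

Table 1: Limiting imbalance as a fraction of that under random sampling.

| $R$ | 0.01 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Best sample, and best exact design | 0.813 | 0.493 | 0.159 | 0.052 | 0.007 |
| Best sequential rule, and Algorithm 2 | 0.824 | 0.528 | 0.224 | 0.123 | 0.062 |

Algorithm 2 is close to optimal when the features are most numerous, that is, when $R$ is small.

## 6 Discussion

In the settings of Theorems 1 and 2, nearly optimal samples can be combined to cover the pool evenly, so giving up unbiasedness brings no first-order gain in balance. It can bring a gain when balance depends on rare partners that most instances lack, as in Theorem 4(b).

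Several questions remain. For nonvanishing sampling fractions, our proof needs Gaussian features. We give no convergence rates in Theorems 1–3, and no variance estimators. We also do not know whether $\Phi(R)$ can be attained in polynomial time.

# Appendix

## A Proofs

Constants $c,C>0$ do not depend on $n$, and notation introduced within a proof is local to it. We prove Theorem 2 first, since Theorem 1 uses it.

### A.1 Technical Lemmas

**Lemma 1 (Known inequalities).**

*(a) ([21], Theorems 4.4.5 and 4.6.1.) Under Assumption 2, a fixed set of $s$ rows of $Z$ has operator norm at most $C(\sqrt s+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$. If $s\le p$, its singular values lie within $C(\sqrt s+t)$ of $\sqrt p$ with the same probability. By a union bound, the largest norm $K_s$ of any $s$ rows satisfies $\mathbb EK_s^4\le C(p+s\log(en/s))^2$.*

*(b) ([22].) A product law $P$ on $N$ Polish spaces can be coupled with any law $Q$ so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(Q\|P)/2}$.*

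*(c) ([23].) Martingale differences satisfy $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ for $q\ge2$.*

*(d) ([24].) A U-statistic of order $m$ in $n$ i.i.d. variables has variance at most $m/n$ times that of its kernel.*

**Lemma 2 (Repair).** *A random sample in $\mathcal S$ with inclusion probabilities $\tilde\pi$ can be turned into one with probabilities $\pi$ by $\|\tilde\pi-\pi\|_1/2$ swaps in expectation.*

*Proof.* If $\tilde\pi\ne\pi$, some stratum $l$ contains $i,j$ with $\tilde\pi_i>\pi_l>\tilde\pi_j$. Put $t=\min(\tilde\pi_i-\pi_l,\pi_l-\tilde\pi_j)$. The event that $i$ is chosen and $j$ is not has probability at least $\tilde\pi_i-\tilde\pi_j\ge t$. Swap them on a randomized subevent of probability $t$. This corrects at least one coordinate and lowers $\|\tilde\pi-\pi\|_1$ by $2t$. Repeat. ∎

For a law $Q$ of $U\in\mathbb R^L$ and $A\subset[L]$, let $D_A$ be the relative entropy of the law of $U_A$ with respect to the standard Gaussian. Put $\delta(A)=\sum_{l\in A}\delta_l$ and $S_l=\sum_{j\le l}\sqrt{a_j}\,U_j$.

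**Lemma 3 (Entropy characterization of $\Phi$).**

*(a) If $D_{[l]}\le R\delta([l])$ for all $l$, then $\mathbb E_QS_L^2\ge\Phi(R)$.*

*(b) Some centered nondegenerate Gaussian law has $\mathbb ES_L^2=\Phi(R)$ and $D_A\le R\delta(A)$ for every $A\subset[L]$.*

*Proof.* Given $\mu\in(0,\infty)^L$, set
$$\ell_l=\frac12\log\frac{y_{l-1}}{y_l}+\frac{S_{l-1}^2}{2\mu_ly_{l-1}}-\frac{S_l^2}{2\mu_ly_l}.$$
A Gaussian integral shows that $e^{\ell_l}$ is a conditional density of $U_l$ given $U_{[l-1]}$, relative to $\mathcal N(0,1)$. These densities define a centered Gaussian law $Q^\mu$.

For any $Q$ with $D_{[L]}<\infty$, we have $d_l:=D_{[l]}-D_{[l-1]}\ge\mathbb E_Q\ell_l$, with equality for $Q^\mu$. Multiplying by $2\mu_l$ and summing gives
$$\mathbb E_QS_L^2+2\sum_l\mu_l(d_l-R\delta_l)\ge\mathcal P(\mu),\qquad\text{with equality for }Q^\mu. \tag{3}$$
For nonincreasing $\mu$, summation by parts shows that the sum is nonpositive under the hypothesis of (a). This proves (a).

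Holding $Q=Q^\mu$ fixed in (3) gives an affine majorant of $\mathcal P$ that touches it at $\mu$. Hence
$$\partial\mathcal P/\partial\mu_l=2\big(d_l(Q^\mu)-R\delta_l\big). \tag{4}$$
Maximize $\mathcal P$ over $\mu_1\ge\dots\ge\mu_L\ge\epsilon$. A maximizer exists because $\mathcal P\le a-2R\delta_1\mu_1$. Raising $\mu_1,\dots,\mu_l$ together is feasible, so $Q^\mu$ satisfies $D_{[l]}\le R\delta([l])$ for all $l$.

In particular, $R\ge d_L\ge I(1/(1+a_L/\mu_L))$, which forces $\mu_L>\epsilon$ when $\epsilon$ is small. Lowering $\mu_1,\dots,\mu_l$ is then feasible whenever $l=L$ or $\mu_l>\mu_{l+1}$. At these indices, $D_{[l]}=R\delta([l])$. The sum in (3) therefore vanishes, and together with (a) this gives $\mathbb E_{Q^\mu}S_L^2=\mathcal P(\mu)=\Phi(R)$.

It remains to treat general sets $A$. Let $E=\{r+1,\dots,s\}$ be a maximal block on which $\mu$ is constant. Given $U_{[r]}$, the relative density of $U_E$ is proportional to $\exp(-S_s^2/(2\mu_sy_s))$. This changes the standard Gaussian only in the direction $(\sqrt{a_l})_{l\in E}$. For $A\subset E$, the conditional relative entropy of $U_A$ given $U_{[r]}$ is therefore
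$$g(x_A)=I(1-\kappa x_A)+\kappa'x_A,\qquad x_A=\sum_{l\in A}a_l\Big/\sum_{l\in E}a_l,$$
where $\kappa\in(0,1)$ and $\kappa'\ge0$ depend only on the block. The function $g$ is increasing and convex.

Since $D_{[r]}=R\delta([r])$, every initial segment $A$ of $E$ satisfies $g(x_A)\le R\delta(A)$. Since $a_l/\delta_l$ is nonincreasing, every point $(\delta(A),x_A)$ with $A\subset E$ lies on or below the polygon through the points of the initial segments. Monotonicity and convexity extend the inequality to all $A\subset E$.

For general $A$, apply the chain rule across the blocks. Conditioning on all earlier coordinates, instead of only those in $A$, can only increase each term. Thus $D_A\le R\delta(A)$. ∎

### A.2 Proof of Theorem 2

Let $B^\circ(\xi)=\|\sum_i\xi_iw_iZ_i\|^2/(kp)$. Since $\mathbb E\|\sum_i\pi_iw_iZ_i\|^2=O(bkp)$, the square roots of $\mathbb EB$ and $\mathbb EB^\circ$ differ by $O(\sqrt b)$ for any random sample. We may therefore work with $B^\circ$.

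**Step 1: the lower bound.** Take the sample that minimizes $B^\circ$. For each feature coordinate, let $U\in\mathbb R^L$ list the sums of the chosen entries in the $L$ strata, divided by $\sqrt{k_l}$. Let $Q_n$ be the average of the $p$ laws of these vectors. Let $P_n$ be the corresponding law for a fixed sample, so that $P_n\Rightarrow\mathcal N(0,I_L)$.

In the first $l$ strata, the sample takes at most
$$\prod_{j\le l}\binom{n_j}{k_j}=\exp\{p(R\delta([l])+o(1))\}$$
values. By a union bound, this number bounds the joint density of the $p$ vectors $U_{[l]}$ relative to $P_{n,[l]}^{\otimes p}$. Superadditivity and convexity of relative entropy give
$$\mathrm{KL}(Q_{n,[l]}\|P_{n,[l]})\le R\delta([l])+o(1).$$
So $(Q_n)$ is tight, and by joint lower semicontinuity each limit satisfies the hypothesis of Lemma 3(a). Fatou's lemma gives $\liminf\mathbb EB_{\min}\ge\Phi(R)$.

**Step 2: a target law for one group.** Fix $\epsilon>0$. Multiply the density in Lemma 3(b) by a smooth even cutoff, renormalize, and mix the result with $\mathcal N(0,I_L)$. Mixing with weight $t$ multiplies each $D_A$ by at most $1-t$. By dominated convergence, a wide cutoff changes $D_A$ and $\mathbb ES_L^2$ arbitrarily little.

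Choose $t$ first and the cutoff second. We obtain a relative density $\psi$ that is even, smooth, positive, and constant outside a ball. Under it, $\mathbb ES_L^2\le\Phi(R)+\epsilon$, and for some $R'<R$ we have $D_A<R'\delta(A)$ for all nonempty $A$.

For $z\in\mathbb R^k$, let $U(z)$ be its vector of normalized stratum sums. Let $Q_0$ have density $\psi(U(z))/c_k$ relative to $P_0^{\otimes k}$, where $c_k\to1$. The target law $Q$ of a $k\times p$ matrix has independent columns with law $Q_0$. By the central limit theorem and uniform integrability,
$$\mathbb E_QB^\circ\le\Phi(R)+\epsilon+o(1). \tag{5}$$

For $J\subset[k]$, let $\lambda_J\in[1/C,C]$ be the marginal density of $Q_0$ on $J$, and put $e(J)=\mathbb E_{Q_0}\log\lambda_J$. We claim that for large $k$ and all $J$,
$$e(J)\le R'|J|/k,\qquad \mathbb E_{Q_0}\lambda_J\le1+C|J|^2/k^2. \tag{6}$$

If $J$ is the union of the strata in $A$, then $e(J)\to D_A$ by the central limit theorem, so the first bound holds. In general, $e(J)$ depends only on the numbers of elements of $J$ in the strata. It is convex in each number, because the conditional relative entropy $e(J\cup\{i\})-e(J)$ increases with $J$. Hence it lies below the multilinear interpolation of its values at unions of strata. This proves the first bound.

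For the second, work under $P_0^{\otimes k}$. Split $U=U^J+U^{J^c}$ according to the indices of the summands, and put $g(x)=\mathbb E\psi(x+U^{J^c})$. Then $\lambda_J=g(U^J)/c_k$. The function $\nabla\psi$ is odd, so its mean under any centered Gaussian law is zero. Lindeberg replacement therefore gives $\nabla g(0)=O(k^{-1/2})$. The Hessian of $g$ is bounded, so
$$\mathbb E_{Q_0}\lambda_J-1=\operatorname{Var}\lambda_J\le C\big(k^{-1}\mathbb E\|U^J\|^2+\mathbb E\|U^J\|^4\big)\le C|J|^2/k^2 .$$

**Step 3: planting one group.** Take a $k\times r$ array of i.i.d. feature vectors. Choose one position in each row uniformly and independently, and overwrite these positions by a draw from $Q$. Let $\Delta_r$ be the relative entropy of the resulting array with respect to the i.i.d. array. We claim that
$$\Delta_r=o(k/r)\quad\text{uniformly for }M/\log M\le r\le M. \tag{7}$$
In this range, $k\log r/p\to R$.

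Let $\Lambda_J$ be the product of $\lambda_J$ over the $p$ columns. The likelihood ratio of the array is the average of $\Lambda_{[k]}$ over all $r^k$ choices of positions. Given the planted positions and values, its mean is $X=\mathbb E_J\Lambda_J$, evaluated at the planted values. Here $J$ contains each row independently with probability $1/r$. Jensen's inequality gives $\Delta_r\le\mathbb E_Q\log X$.

By (6), there are a constant $\eta>0$ and a number $\theta\asymp(\log r)/k$ such that
$$\mathbb E_Q\log\Lambda_J\le(1-2\eta)|J|\log r,\qquad \mathbb E_Q\Lambda_J\le e^{\theta|J|^2}.$$
Fix $x_0>0$ with $\theta x_0k\le\frac12\log r$. Let $G$ be the event that $\Lambda_J\le r^{(1-\eta)|J|}$ whenever $|J|>x_0k$.

Each $\log\Lambda_J$ is a sum of $p$ bounded independent terms. Hoeffding's inequality gives $Q(G^c)\le2^ke^{-cp}\le e^{-cp/2}$, since $p/k\to\infty$. Also $X\le e^{Cp}$. With $N=|J|\sim\mathrm{Bin}(k,1/r)$, Jensen's inequality now gives
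$$\Delta_r\le\log\Big(\mathbb E[e^{\theta N^2};N\le x_0k]+2^kr^{-\eta x_0k}+Q(G^c)\Big)+Cp\,Q(G^c).$$
Every term other than the expectation is $O(r^{-2})$.

Fix $s>0$. The values $N\le s/\theta$ contribute at most $\mathbb Ee^{sN}\le\exp\{(e^s-1)k/r\}$ to the expectation. For $s/\theta<j\le x_0k$ and large $n$,
$$e^{\theta j^2}\,\mathbb P(N=j)\le r^{j/2}\Big(\frac{ek}{jr}\Big)^j\le\Big(\frac{C\log r}{s\sqrt r}\Big)^j\le r^{-j/3}.$$
Since $\log n=o(k)$, we have $s/\theta\to\infty$, so these terms sum to $O(r^{-2})$. Hence $\Delta_r\le(e^s-1)k/r+O(r^{-2})$. Letting $s\downarrow0$ proves (7).

**Step 4: removing groups one at a time.** Start with the observed $k\times M$ array. By Lemma 1(b) and (7), an i.i.d. array of width $r$ can be coupled with a planted one by changing at most $\sqrt{kr\Delta_r/2}=o(k)$ vectors in expectation.

Using this coupling, draw the planted array and its planted positions conditionally on the current array. Declare those positions a group and delete them from the planted array. What remains is exactly an i.i.d. array of width $r-1$, so the step can be repeated. Stop at width $\lceil M/\log M\rceil$, and use the remaining columns as groups.

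This procedure is a randomized map from the observed array to a partition of its positions, so it defines an exact design. In terms of the modified vectors, a fraction $1-o(1)$ of the groups have law $Q$, and the others have i.i.d. entries. The expected total number of modifications is $o(kM)$.

A uniformly chosen group thus contains $N'\le k$ modified vectors, with $\mathbb EN'=o(k)$. Restoring them changes its weighted sum by at most $w_1\sqrt{N'}(K_k+\tilde K)$, where $\tilde K$ is the operator norm of the modified group. Lemma 1(a) gives $\mathbb EK_k^4=O(p^2)$. It also gives $\mathbb E\tilde K^4=O(p^2)$, because $Q$ has density at most $e^{Cp}$.

By Cauchy–Schwarz, the mean squared change is $o(kp)$. With (5), this gives $\limsup\mathbb EB_{\rm des}\le\Phi(R)+\epsilon$. Since $\epsilon$ is arbitrary, both limits follow.

**Step 5: the equality criterion.** Set every $\mu_l$ equal to $a\rho/(1-\rho)$. Then $\mathcal P(\mu)=\rho a=\mathbb E_{Q^\mu}S_L^2$, and $D_{[l]}(Q^\mu)$ is the left side of (1). If (1) holds, Lemma 3(a) gives $\Phi(R)\le\rho a$. If it fails at $l$, then by (4), raising $\mu_1,\dots,\mu_l$ increases $\mathcal P$. ∎

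### A.3 Proof of Theorem 1

By passing to subsequences, it suffices to treat the following three cases.

**Case 1: $b\to0$ and $k\log(n/k)/p\to R\in[0,\infty]$.** Theorem 2 covers $0<R<\infty$. Otherwise fix $R_0\in(0,\infty)$ and put $p_0=\lceil k\log(n/k)/R_0\rceil$.

If $R=\infty$, append independent columns to reach dimension $p_0$, permute the columns at random, and use an optimal exact design. By symmetry, $\limsup\mathbb EB_{\rm des}\le\Phi(R_0)$. The inequality $\log(1+x)\le\sqrt x$ gives $\Phi(R_0)\le\sum_lw_l^2/(8R_0)$, which vanishes as $R_0\to\infty$.

If $R=0$, split the columns into blocks of size $p_0$ and minimize separately in each block. This gives $\liminf\mathbb EB_{\min}\ge\rho(R_0)a$, which tends to $a$ as $R_0\to0$. Stratified random sampling attains $a$ in the limit.

**Case 2: $k\asymp n$, and $p/n$ tends to $0$ or $\infty$.** Put
$$x=x(\xi)=k^{-1/2}\big(w_i(\xi_i-\pi_i)\big)_{i\le n}.$$
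Then $B=\|Z^\top x\|^2/p$, and $\|x\|$ is bounded and constant on $\mathcal S$. If $p/n\to\infty$, Lemma 1(a) shows that $\max_\xi|B(\xi)-\|x\|^2|\to0$ in mean.

If $p/n\to0$, consider the polytope of points in $[0,1]^n$ that satisfy the $L$ quotas and the $p$ balancing equations. It contains $\pi$, and each vertex has at most $p+L$ fractional coordinates. As in the cube method, draw a vertex with mean $\pi$, then round it without bias by systematic sampling within strata. This is an exact design, and $B\le C(p+L)K_{p+L}^2/(kp)$. The mean of this bound tends to zero by Lemma 1(a).

**Case 3: $k\asymp n\asymp p$.** We analyze Algorithm 1, keeping the notation $x(\xi)$. Put
$$g=Z^\top x,\qquad \nu(g)=(p+\|g\|^2)^{1/2},\qquad e=\nabla\nu(g),\qquad J=\nabla^2\nu(g).$$
Then $\|e\|\le1$ and $\|J\|_{\rm op}\le p^{-1/2}$. Let $G_Z$ be the law on $\mathcal S$ proportional to $\exp(-\beta\sqrt p\,\nu(g))$, and let $m(Z)$ be the mean of $x$ under it. For standard Gaussian matrices $Z,Z'$ with entrywise correlation $s$, define
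$$f(s)=\mathbb E\,m(Z)^\top m(Z').$$
We first show that $f(s)\to0$ for every fixed $\beta\ge1$ and $s\in[0,1)$.

*A differential inequality.* Primes denote quantities computed from $(Z',\xi')$. Put $r=x^\top x'$, $q=e^\top e'$ and $\Psi=r^2+q^2$. For $0\le\lambda\le1$, define
$$H=-\beta\sqrt p\,\big(\nu(g)+\nu(g')\big)+\lambda p\Psi,\qquad F(s,\lambda)=\mathbb E\log\sum_{\xi,\xi'}e^{H}.$$
Let $\langle\cdot\rangle$ denote the average over independent pairs $(\xi^1,\xi'^1)$ and $(\xi^2,\xi'^2)$ drawn from the law $\Gamma\propto e^H$. A superscript $12$ refers to the mixed pair $(\xi^1,\xi'^2)$. Then $\partial_\lambda F=p\,\mathbb E\langle\Psi\rangle$, and Gaussian integration by parts gives
$$\partial_sF=\mathbb E\big\langle r\,(\operatorname{tr}\nabla_g\nabla_{g'}H+\nabla_gH\cdot\nabla_{g'}H)\big\rangle-\mathbb E\big\langle r^{12}\,\nabla_gH^1\cdot\nabla_{g'}H^2\big\rangle .$$

Here $\nabla_gH=-\beta\sqrt p\,e+2\lambda pqJe'$, and the second summand has norm at most $2\sqrt p\,|q|$. The formula for $\nabla_{g'}H$ is symmetric. Moreover,
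$$|\operatorname{tr}\nabla_g\nabla_{g'}H|=2\lambda p\,|Je'\cdot J'e+q\operatorname{tr}(JJ')|\le2+2p|q|.$$
Since $|r|\le C$ and $|q|\le1$, we obtain
$$\begin{aligned}\partial_sF&\le C+C\beta^2p\,\mathbb E\big\langle|rq|+|r^{12}|(|q^{12}|+|q^1|+|q^2|)\big\rangle\\&\le C+C\beta^2p\,\mathbb E\langle\Psi+\Psi^{12}\rangle.\end{aligned}$$

The law $\Gamma$ maximizes $\lambda p\,\mathbb E_\Gamma\Psi-\mathrm{KL}(\Gamma\|G_Z\otimes G_{Z'})$. The law of the mixed pair is the product of the marginals of $\Gamma$, which has no larger relative entropy. For $\lambda>0$, it follows that $\langle\Psi^{12}\rangle\le\langle\Psi\rangle$. Hence, for some $C_1\ge1$,
$$\partial_sF\le C+C_1\beta^2\,\partial_\lambda F. \tag{8}$$

*Small correlations.* When $s=\lambda=0$, the pairs $(\xi,e)$ and $(\xi',e')$ are independent under $\mathbb E\langle\cdot\rangle$. By symmetry, $\xi$ is uniform on $\mathcal S$ and the law of $e$ is rotation invariant. So $q$ is sub-Gaussian with variance proxy $C/p$.

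Also $r=k^{-1}\sum_lw_l^2(O_l-\mathbb EO_l)$, where the numbers $O_l$ of common instances in the strata are independent hypergeometric variables. By Hoeffding's inequality for sampling without replacement, $r$ is sub-Gaussian with variance proxy $C/k$.

Thus $\mathbb E\langle e^{2\lambda_0p\Psi}\rangle\le C$ for a small constant $\lambda_0\in(0,1/2]$. Jensen's inequality gives $F(0,2\lambda_0)\le F(0,0)+C$.

Put $s_0=\lambda_0/(C_1\beta^2)$ and integrate (8) along the line $\lambda=2\lambda_0-C_1\beta^2s$. This gives $F(s_0,\lambda_0)\le F(0,0)+C$. The function $F(s,0)$ does not depend on $s$, and $F$ is convex in $\lambda$. Therefore $\lambda_0p\,\mathbb E\langle\Psi\rangle\le C$ at $(s_0,0)$, and
$$f(s_0)=\mathbb E\langle r\rangle=O(p^{-1/2}).$$

*All correlations below one.* The Hermite expansion of $m$ gives $f(s)=\sum_jc_js^j$, with $c_j\ge0$ and $\sum_jc_j\le C$. For every integer $d\ge1$,
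$$f(s)\le s_0^{-d}f(s_0)+Cs^d .$$
Letting $n\to\infty$ and then $d\to\infty$ proves that $f(s)\to0$.

*The design.* In Algorithm 1, $\tilde\xi$ has law $G_{\tilde Z}$. Since $|\mathcal S|\le2^n$, the mean of $(1+\tilde B)^{1/2}$ under this law exceeds its minimum by at most $n\log2/(\beta p)$. Also $\tilde B\le C\|\tilde Z\|_{\rm op}^2/p$, and $\tilde Z$ has the same law as $Z$. Hence $\mathbb E\tilde B(\tilde\xi)\le\mathbb EB_{\min}+C/\beta$.

Replacing $\tilde Z$ by $Z$ changes the square root of the mean imbalance by at most
$$C\big(\mathbb E\|Z-\tilde Z\|_{\rm op}^2/p\big)^{1/2}\le C\sqrt{1-s}.$$

Two independent perturbations of the same $Z$ have correlation $s$. Therefore $\mathbb E\|\mathbb E[x(\tilde\xi)\mid Z]\|^2=f(s)$. For $\tilde\pi=\mathbb E[\tilde\xi\mid Z]$, this gives $\mathbb E\|\tilde\pi-\pi\|_1^2\le Cnkf(s)=o(k^2)$. By Lemma 2, the repaired sample $\xi$ satisfies
$$\frac1p\,\mathbb E\|Z^\top(x(\xi)-x(\tilde\xi))\|^2\le\frac C{kp}\,\mathbb E\big[K_n^2\|\tilde\pi-\pi\|_1\big]=o(1).$$
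Combining these estimates,
$$(\mathbb EB_{\rm des})^{1/2}\le(\mathbb EB_{\min}+C/\beta)^{1/2}+C\sqrt{1-s}+o(1),$$
where $C$ does not depend on $\beta$ or $s$. Since $\mathbb EB_{\min}$ is bounded, letting $\beta\to\infty$ and $s\to1$ completes the proof. ∎

### A.4 Proof of Theorem 3

We again work with $B^\circ$. Put $q=2\log M$ and $c_n=\sqrt{kq/p}$, so that $c_n\to\sqrt{2R}$. Let $\mathcal F_j$ contain the first $j$ rows and any auxiliary randomness. We use two standard bounds within a row. For a unit vector $e$,
$$\mathbb E\max_m\langle e,Z_{jm}\rangle\le\sqrt q,\qquad \big\|\max_m|\langle e,Z_{jm}\rangle|\big\|_q\le C\sqrt q. \tag{9}$$
By Bernstein's inequality,
$$\big\|\max_{m,m'}|\langle Z_{jm},Z_{jm'}\rangle/p-\mathbf 1_{m=m'}|\big\|_q\le C\sqrt{q/p}. \tag{10}$$

**Step 1: sequential rules.** Let $V_j$ be the mean squared norm of the weighted sum of the first $j$ choices, divided by $kp$. By (9) and (10),
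$$\big|k(V_j-V_{j-1})-\omega_j^2\big|\le2c_n\omega_j\sqrt{V_{j-1}}+o(1).$$
The interpolants of $j/k\mapsto V_j$ are therefore uniformly bounded and Lipschitz. Every limit satisfies $V'\ge w^2-2w\sqrt{2RV}$ almost everywhere. The right side is nonincreasing in $V$, so $V\ge v$. The same comparison gives uniqueness in (2).

**Step 2: a reference process.** For Algorithm 2, let $s_m(j)=T_m/\sqrt{kp}$ after row $j$, and let $\zeta_m$ be the vector given to group $m$ in that row. Put
$$d_m=\mathbb E[\zeta_m\mid\mathcal F_{j-1}]/\sqrt q,\qquad g_m(j)=(\zeta_m-\sqrt q\,d_m)/\sqrt{kp}.$$
Then $\|d_m\|\le1$ by (9), and
$$s_m(j)=s_m(j-1)+(c_n\omega_j/k)\,d_m+\omega_jg_m(j).$$

Starting from $o_m(0)=0$ and $v_0=0$, define
$$o_m(j)=\theta_jo_m(j-1)+\omega_jg_m(j),\qquad v_j=\theta_j^2v_{j-1}+\omega_j^2/k,$$
where $\theta_1=1$ and $\theta_j=1-c_n\omega_j/(k\sqrt{v_{j-1}})$ for $j\ge2$. Since $v_{j-1}\ge w_L^2/k$ for $j\ge2$, we have $\theta_j\in[0,1]$ for large $k$. Also
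$$k(v_j-v_{j-1})=\omega_j^2-2c_n\omega_j\sqrt{v_{j-1}}+O(1/k).$$
By the compactness argument of Step 1, the interpolants of $v_j$ converge to a solution of (2), and $v_k\to v(1)$.

We show that the vectors $o_m(j)$ are nearly orthogonal. Let
$$\Theta=\max_{j\ge1,\,m,m'}\big\|\langle o_m(j),o_{m'}(j)\rangle/v_j-\mathbf 1_{m=m'}\big\|_q .$$
Fix $j$ and put $\Pi_i=\theta_{i+1}\cdots\theta_j$. Then $\langle o_m(j),o_{m'}(j)\rangle-v_j\mathbf 1_{m=m'}$ equals
$$\begin{aligned}&\sum_{i\le j}\Pi_i^2\omega_i^2\big(\langle g_m(i),g_{m'}(i)\rangle-\mathbf 1_{m=m'}/k\big)\\&\quad+\sum_{i\le j}\Pi_i^2\theta_i\omega_i\big(\langle o_m(i-1),g_{m'}(i)\rangle+\langle o_{m'}(i-1),g_m(i)\rangle\big).\end{aligned}$$
Note that $\sum_i\Pi_i^2\omega_i^2/k=v_j$ and $\Pi_i^2\theta_i^2v_{i-1}\le v_j$. By (10), the first sum has $L^q$ norm at most $Cv_j\sqrt{q/p}$.

The second sum is a martingale. By (9), each inner product in it has squared $L^q$ norm at most $Cqv_{i-1}(1+\Theta)/(kp)$. Lemma 1(c) gives
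$$\Theta\le Cq\,p^{-1/2}\sqrt{1+\Theta}.$$
Since $q^2/p\asymp(\log M)/k\to0$, we have $\Theta\to0$.

**Step 3: comparison.** Fix $j\ge2$ and put
$$e_m=o_m(j-1)/\sqrt{v_{j-1}},\qquad \epsilon=\max_{m,m'}|\langle e_m,e_{m'}\rangle-\mathbf 1_{m=m'}|.$$
Then $\mathbb E\epsilon\le M^{2/q}\Theta\to0$, uniformly in $j$. Write $\operatorname{av}$ for the average over $m$. Let $\sigma^*$ minimize $\sum_m\langle e_m,Z_{j\sigma(m)}\rangle$, and define $d_m^*$ from $\sigma^*$ as $d_m$ was defined from $\sigma$.

We have $\|e_m-e_{m'}\|^2\ge2(1-2\epsilon)$ for $m\ne m'$. Given $\mathcal F_{j-1}$, the Sudakov–Fernique inequality bounds the expected minimum from above by that of an assignment problem with i.i.d. $\mathcal N(0,(1-2\epsilon)_+)$ costs. With standard Gaussian costs, assigning greedily has expected cost $-(1-o(1))M\sqrt q$. Hence
$$\operatorname{av}\langle e_m,d_m^*\rangle\le-1+2\epsilon+o(1).$$
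As $\|d_m^*\|\le1$, this gives $\operatorname{av}\|d_m^*+e_m\|^2\le5\epsilon+o(1)$.

The algorithm's permutation is optimal for the vectors $s_m(j-1)$, and $\mathbb E\operatorname{av}\|s_m(j-1)\|^2\le C$ by Step 1. Therefore
$$\mathbb E\operatorname{av}\langle s_m(j-1),d_m+e_m\rangle\le\mathbb E\operatorname{av}\langle s_m(j-1),d_m^*+e_m\rangle=o(1).$$
On the other hand, $\|d_m\|\le1$ gives $\langle o_m(j-1),d_m+e_m\rangle\ge-\epsilon\sqrt{v_{j-1}}$.

The difference $s_m-o_m$ is zero at $j=1$ and has increments $(c_n\omega_j/k)(d_m+e_m)$. By the last two bounds, $\mathbb E\operatorname{av}\|s_m-o_m\|^2$ grows by at most $o(1/k)$ per step. Thus $\mathbb E\operatorname{av}\|s_m(k)\|^2=v_k+o(1)\to v(1)$. ∎

### A.5 Proof of Theorem 4

**(a)** Given the pool, instance $i$ is chosen with probability $\tilde\pi_i=(m/n)U_i$. Here $U_i$ averages its selection probability over all sets of $m-1$ companions. Given $Z_i$, this is a U-statistic whose kernel takes values in $[0,1]$ and has mean $k/m$. By Lemma 1(d),
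$$\operatorname{Var}(U_i\mid Z_i)\le\frac mn\cdot\frac km=\frac kn .$$
Hence $\mathbb E\|\tilde\pi-\pi\|_1\le m\sqrt{k/n}$, and Lemma 2 gives the claim.

**(b)** The hypothesis implies $b\to0$. Choose $p$ with $n\ll p\ll m^2/k$, and let $Z_i$ be uniform on the $2p$ signed coordinate vectors of length $\sqrt p$.

Among $m$ instances, let $N$ count the coordinate axes that carry exactly two instances, with opposite signs. Then $\mathbb EN\sim m^2/(4p)\gg k$. Resampling one instance changes $N$ by at most $2$, and changes it with probability at most $2m/p$. The Efron–Stein inequality gives $\operatorname{Var}N\le4m^2/p$, so $\mathbb P(N\ge k/2)\to1$.

Let the rule choose $k/2$ of these pairs uniformly when possible, and a simple random sample otherwise. The rule is invariant under signed permutations of the coordinates, which act transitively on the feature values. It is therefore representative. When $N\ge k/2$, we have $B=b^2\|\sum_iZ_i\|^2/(kp)$, and this expression has mean $b$. Otherwise, the conditional mean of $B^\circ$ is at most $1+k\|\bar Z\|^2/p$, where $\bar Z$ is the mean of the $m$ instances, and $\mathbb E\,k\|\bar Z\|^2/p=k/m\to0$. Hence $\mathbb EB\to0$.

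Call an instance isolated if no other instance of the whole pool lies on its axis. In expectation, at most $n^2/p$ instances are not isolated. An exact design chooses each instance with probability $b$, so it chooses at most $kn/p=o(k)$ nonisolated instances in expectation.

Every chosen isolated instance contributes $(1-b)^2/k$ to $B$. Hence $\liminf\mathbb EB_{\rm des}\ge1$, and simple random sampling gives the reverse inequality. Finally, when $N\ge k/2$ the rule chooses only nonisolated instances, so its expected overlap with any exact design is $o(k)$. ∎
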